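\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\indic}{\mathbb{I}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{A Short Discrete-Time Convergence Proof for\\ Projected Stochastic Gradient Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected stochastic gradient Langevin algorithm draws approximate samples from a Gibbs distribution on a compact convex set. For non-convex losses, Lamperski showed that $T$ steps give an error of $O(T^{-1/4}(\log T)^{1/2})$ in $1$-Wasserstein distance. That proof passes through four auxiliary processes built from reflected stochastic differential equations. We give a short, self-contained proof that uses no stochastic calculus. Its only auxiliary process is a stationary random walk Metropolis chain whose proposals are the Gaussian variables of the algorithm. The proof covers every convex body, keeps the linear dependence on dimension, and needs only a variance bound on the gradient noise. It also sharpens the error to $O(T^{-1/4}(\log T)^{1/4})$.
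\end{abstract}

\section{Introduction}

Adding Gaussian noise to stochastic gradient descent turns it into a sampling method, and projecting each iterate makes the method respect convex constraints. A convergence proof must show that the iterates forget their initial condition and that they settle near the correct distribution. The usual way to do both is to compare them with a reflected diffusion. Much of the work then goes into the diffusion, which must be constructed, shown to preserve the target, shown to contract, and discretized near a boundary that may have corners. This paper shows that the diffusion can be left out.

\paragraph{Related Work.}
Projected Langevin algorithms with convex losses were analyzed by Bubeck, Eldan, and Lehec \cite{bubeck}. The result reproved here is Theorem~1 of Lamperski \cite{lamperski}, which allows non-convex losses and IID data. Later work treats polyhedral constraints, where the rate is faster \cite{zheng}, and non-convex domains with smooth boundaries \cite{ni}. For convex losses, Lehec \cite{lehec} shortened the discretization analysis to a mean-square recursion, and our Lemma~\ref{lem:compare} has the same form. All of these proofs rely on the reflected diffusion.

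Convergence of the algorithm to its \emph{own} stationary law is well understood in discrete time. The reflection coupling of \cite{lindvall,eberle} has discrete versions \cite{durmus,majka,debortoli}. The Gaussian error function plays a central role in \cite{durmus,debortoli}, and \cite{debortoli} allows projections. Daeijavad and Asoodeh \cite{daeijavad} found the sharp exponent for total variation mixing, and the same exponent appears in our rate. Our Lemma~\ref{lem:contract} is a compact variant of these known results. We phrase its proof through moduli of continuity, in the manner of \cite{andrews,andrewschen}.

It is classical that Metropolis chains with small steps approximate Langevin dynamics \cite{gelfand}, and a reflected limit for discontinuous product densities was obtained in \cite{neal}. Adjusted and unadjusted schemes with shared noise were compared in \cite{bourabee}, and such couplings were used to estimate bias in \cite{biswas}.

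\paragraph{Contributions.}
We prove the theorem of \cite{lamperski} from two one-step estimates. The first is a contraction for the algorithm. The second compares the algorithm with a random walk Metropolis chain, which preserves the target exactly by detailed balance. We have not found this second estimate in the literature. On average, rejections inside the constraint set reproduce the gradient step. Rejections at the boundary are controlled by a single change of variables, with no regularity assumption on the boundary. The data variables need no separate averaging argument, and the factor $\log k$ in the original bound does not arise.

\section{Setup}

\subsection{Notation and Terminology}

We write random variables in bold, $\cL(\bx)$ for the law of $\bx$, $\indic$ for an indicator, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. The set $\cK\subset\R^n$ is compact and convex, has diameter $D$, and contains the ball of radius $r>0$ centered at the origin.

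Beyond calculus, we use two textbook facts. First, the projection $\Pi_\cK$ onto $\cK$ is $1$-Lipschitz, and $\dist(v,\cK)^2$ has gradient $2(v-\Pi_\cK(v))$. Second, the $1$-Wasserstein distance between laws on $\cK$ satisfies Kantorovich duality:
\[
W_1(\mu,\nu)=\inf_{\bx\sim\mu,\ \by\sim\nu}\E\|\bx-\by\|
=\sup_{\phi\ 1\text{-Lipschitz}}\int\phi\,d(\mu-\nu).
\]

\subsection{The Algorithm}

Fix a step size $\eta>0$ and an inverse temperature $\beta>0$, and set $s=\sqrt{2\eta/\beta}$. The algorithm is
\begin{equation}\label{eq:alg}
\bx_{k+1}=\Pi_\cK\big(\bx_k-\eta\nabla_xf(\bx_k,\bz_k)+\bw_k\big),
\qquad \bw_k\sim\mathcal N(0,s^2I).
\end{equation}
The data $\bz_k$ are identically distributed, and $\bx_0\in\cK$, the $\bz_k$, and the $\bw_k$ are mutually independent. We write $\bz$ and $\bw$ for generic copies, $\gamma$ for the density of $\bw$, and $P$ for the transition kernel of \eqref{eq:alg}.

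Let $\bar f(x)=\E[f(x,\bz)]$. The target $\pi$ is the law whose density $p$ is proportional to $e^{-\beta\bar f(x)}\indic(x\in\cK)$. We assume that $\nabla_xf(\cdot,z)$ is $\ell$-Lipschitz for every $z$, that $\|\nabla\bar f\|\le u$ on $\cK$, and that for every $x$,
\begin{equation}\label{eq:noise}
\E[\nabla_xf(x,\bz)]=\nabla\bar f(x),\qquad
\E\|\nabla_xf(x,\bz)-\nabla\bar f(x)\|^2\le n\sigma^2 .
\end{equation}
In particular, $\nabla\bar f$ is $\ell$-Lipschitz. In place of \eqref{eq:noise}, \cite{lamperski} assumes that
\[
\E\exp\big(\alpha^\top(\nabla_xf(x,\bz)-\nabla\bar f(x))\big)\le e^{\sigma^2\|\alpha\|^2/2}
\quad\text{for all }\alpha\in\R^n.
\]
Expanding this bound to second order at $\alpha=0$ gives \eqref{eq:noise}, so our assumptions are weaker.

\section{Main Results}

\subsection{Convergence of the Law of the Iterates}

\begin{theorem}\label{thm:main}
There are positive constants $a,c_1,c_2$, depending only on $n,\beta,\ell,D,r,u,\sigma$, such that every $\eta>0$ and every integer $k\ge0$ satisfy
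\[
W_1(\cL(\bx_k),\pi)\le c_1e^{-\eta ak}+c_2\eta^{1/4}.
\]
Consequently, for $T\ge4$ the step size $\eta=\frac{\log T}{4aT}$ gives
\[
W_1(\cL(\bx_T),\pi)\le\left(c_1+\frac{c_2}{(4a)^{1/4}}\right)T^{-1/4}(\log T)^{1/4}.
\]
\end{theorem}

Theorem~1 of \cite{lamperski} is this statement for $\eta\le1/2$ and $k\ge4$, with $(\eta\log k)^{1/4}$ in place of $\eta^{1/4}$ and $(\log T)^{1/2}$ in place of $(\log T)^{1/4}$. It follows because $\log4>1$.

Our constants are explicit. Appendix~\ref{app:constants} derives the following bounds from their formulas.

\begin{proposition}\label{prop:constants}
For some $C$ depending only on $\ell,D,r,u,\sigma$, Theorem~\ref{thm:main} holds with
\[
a=\frac{4}{D^2\beta}e^{-1-D^2\ell\beta/8},\qquad
c_1=De^{1+D^2\ell\beta/8},\qquad
c_2\le Cn\big(\beta^{-1/4}+\beta^{5/4}\big)e^{D^2\ell\beta/4}.
\]
\end{proposition}

As in Proposition~2 of \cite{lamperski}, the rate $a$ is free of $n$ and the other constants are at most linear in $n$. The general bounds stated there carry the larger exponential factors $e^{D^2\ell\beta/4}$ in $1/a$ and $e^{3D^2\ell\beta/4}$ in $c_1,c_2$. In the special case $D^2\ell\beta<8$, that proposition also offers $a=4/(D^2\beta)$, which exceeds our value by a factor of at most $e^2$.

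\subsection{The Auxiliary Chain Used for the Main Bound}

Let $\by_0\sim\pi$ and let $\bxi_k$ be IID and uniform on $[0,1]$. The pair $(\bx_0,\by_0)$ and the variables $\bz_k,\bw_k,\bxi_k$ are taken to be mutually independent. The Metropolis chain driven by the noise of the algorithm is
\begin{equation}\label{eq:metropolis}
\by_{k+1}=\by_k+(1-\bb_k)\bw_k,\qquad
\bb_k=\indic\big(\bxi_k\le\rho(\by_k,\bw_k)\big),\qquad
\rho(y,w)=\left(1-\frac{p(y+w)}{p(y)}\right)_+ .
\end{equation}
Thus $\bb_k=1$ marks a rejection, and every proposal outside $\cK$ is rejected. Under $\pi$, accepted moves from $y$ to $v$ have density $\min\{p(y),p(v)\}\gamma(v-y)$. This is symmetric in $y$ and $v$, so $\by_k\sim\pi$ for all $k$.

Define
\begin{equation}\label{eq:params}
\lambda=\ell+\frac{8}{D^2\beta},\qquad
\kappa=e^{-D^2\lambda\beta/8},\qquad
a=\frac{\kappa(\lambda-\ell)}{2},\qquad
\eta_0=\min\left\{1,\frac{\lambda-\ell}{2\lambda^2}\right\}.
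\end{equation}
The theorem rests on two lemmas, whose proofs occupy Sections~\ref{sec:contract} and~\ref{sec:compare}.

\begin{lemma}\label{lem:contract}
If $\eta\le\eta_0$, then for all laws $\mu,\nu$ on $\cK$ and all $k\ge0$,
\[
W_1(\mu P^k,\nu P^k)\le\kappa^{-1}e^{-\eta ak}\,W_1(\mu,\nu).
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
If $\eta\le1$, then with the constant $c_3$ given in \eqref{eq:c3},
\[
\E\|\bx_{k+1}-\by_{k+1}\|^2\le(1+2\eta\ell)\,\E\|\bx_k-\by_k\|^2+c_3\eta^{3/2}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\eta>\eta_0$, then $W_1(\cL(\bx_k),\pi)\le D\le D(\eta/\eta_0)^{1/4}$. So assume that $\eta\le\eta_0$. As in \cite{chau,lamperski}, we split time into blocks. Let $H=\lfloor1/(\eta\lambda)\rfloor$. Since $\eta\lambda\le1/2$, we have $1/2\le\eta\lambda H\le1$.

Apply Lemma~\ref{lem:compare} to a copy of the algorithm started at $\by_0$. For $0\le j\le H$, this gives
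\[
W_1(\pi P^j,\pi)\le\big(c_3\eta^{3/2}He^{2\eta\ell H}\big)^{1/2}
\le3\sqrt{c_3/\lambda}\;\eta^{1/4}=:\epsilon .
\]
Set $j_i=\min\{H,k-iH\}$. The triangle inequality and Lemma~\ref{lem:contract} give
\begin{align*}
W_1(\cL(\bx_k),\pi)
&\le W_1(\cL(\bx_0)P^k,\pi P^k)+\sum_{i=0}^{\lfloor k/H\rfloor}W_1(\pi P^{j_i}P^{iH},\pi P^{iH})\\
&\le\frac D\kappa e^{-\eta ak}+\frac\epsilon\kappa\sum_{i\ge0}e^{-ia/(2\lambda)} .
\end{align*}
The last sum is at most $1+2\lambda/a\le3\lambda/a$. Hence the first bound holds with
\begin{equation}\label{eq:c12}
c_1=\frac D\kappa,\qquad
c_2=\max\left\{D\eta_0^{-1/4},\ \frac{9\sqrt{c_3\lambda}}{\kappa a}\right\}.
\end{equation}
For $\eta=\frac{\log T}{4aT}$ we have $e^{-\eta aT}=T^{-1/4}$, and the second bound follows from $\log T\ge1$. \qed

\section{Contraction for the Algorithm}\label{sec:contract}

We measure distances with a scaled error function,
\[
h(t)=\int_0^te^{-\lambda\beta\tau^2/8}\,d\tau,\qquad t\in\R .
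\]
It is odd and increasing. On $[0,D]$ we have $\kappa\le h'\le1$, and so $\kappa t\le h(t)\le t$. The reason for this choice is that Gaussian noise simply rescales $h$. For any unit vector $\alpha$,
\begin{equation}\label{eq:rescale}
\E\big[h(t+2\alpha^\top\bw)\big]=h\big(t/\sqrt{1+2\eta\lambda}\big).
\end{equation}
Indeed, both sides vanish at $t=0$. Since $2\alpha^\top\bw\sim\mathcal N(0,8\eta/\beta)$, completing the square shows that both have derivative $(1+2\eta\lambda)^{-1/2}\exp\big(-\frac{\lambda\beta t^2}{8(1+2\eta\lambda)}\big)$.

\paragraph{Proof of Lemma~\ref{lem:contract}.}
Say that $\phi$ has \emph{modulus} $h$ if $|\phi(x)-\phi(y)|\le h(\|x-y\|)$ throughout its domain. We show that if $\phi:\cK\to\R$ has modulus $h$, then $P\phi$ has modulus $e^{-\eta a}h$.

\emph{Projection.} The function $\psi=\phi\circ\Pi_\cK$ is bounded and has modulus $h$ on $\R^n$.

\emph{Noise.} Take distinct $x',y'\in\R^n$, and set $t=\|x'-y'\|$, $\alpha=(x'-y')/t$, and $\delta(v)=\alpha^\top(2v-x'-y')$. The reflection $v^*=v-\delta(v)\alpha$ exchanges $x'$ and $y'$ and reverses the sign of $\delta$. Also, $\gamma(v-x')\ge\gamma(v-y')$ wherever $\delta(v)>0$. Folding $\R^n$ onto this half-space and then unfolding gives
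\begin{align*}
\E[\psi(x'+\bw)-\psi(y'+\bw)]
&=\int_{\delta>0}\big(\psi(v)-\psi(v^*)\big)\big(\gamma(v-x')-\gamma(v-y')\big)\,dv\\
&\le\int_{\delta>0}h(\delta(v))\big(\gamma(v-x')-\gamma(v-y')\big)\,dv\\
&=\int_{\R^n}h(\delta(v))\,\gamma(v-x')\,dv
=h\big(t/\sqrt{1+2\eta\lambda}\big).
\end{align*}
The last step is \eqref{eq:rescale}, because $\delta(x'+w)=t+2\alpha^\top w$. The resulting bound also holds when $x'=y'$.

\emph{Gradient step.} For $x,y\in\cK$, apply this bound to $x'=x-\eta\nabla_xf(x,z)$ and $y'=y-\eta\nabla_xf(y,z)$, for which $t\le(1+\eta\ell)\|x-y\|$. Averaging over $z$ and using the symmetry between $x$ and $y$ gives
\[
|P\phi(x)-P\phi(y)|\le h(\theta\|x-y\|),\qquad\theta=\frac{1+\eta\ell}{\sqrt{1+2\eta\lambda}} .
\]
Since $\eta\le\eta_0$, we have $\log\theta\le\eta\ell-\eta\lambda+\eta^2\lambda^2\le-\eta(\lambda-\ell)/2$. On $(0,D]$ we have $th'(t)\ge\kappa t\ge\kappa h(t)$, so $t^{-\kappa}h(t)$ is non-decreasing. Therefore $h(\theta t)\le\theta^\kappa h(t)\le e^{-\eta a}h(t)$ on $[0,D]$, which proves the claim.

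A $1$-Lipschitz function $\phi$ on $\cK$ has modulus $\kappa^{-1}h$. By linearity and induction, $P^k\phi$ has modulus $\kappa^{-1}e^{-\eta ak}h$, so it is $\kappa^{-1}e^{-\eta ak}$-Lipschitz. Kantorovich duality finishes the proof. \qed

\section{Comparing the Algorithm with the Metropolis Chain}\label{sec:compare}

Let $\chi(y,w)=\indic(y+w\notin\cK)$. The next lemma makes two points about rejections at the boundary. Their effect on the squared distance to any point of $\cK$ is only of second order in $\bw$, and in stationarity they are rare. The second point is analogous to the local time bounds of \cite{bubeck,lehec} and the average local conductance bound of \cite{kls}.

We will use $\E\|\bw\|^4=n(n+2)s^4\le4n^2s^4$. By the Cauchy--Schwarz inequality, for any unit vector $\alpha$,
\begin{equation}\label{eq:moments}
\E\big[\|\bw\|^2|\alpha^\top\bw|\big]\le2ns^3,\qquad\E\|\bw\|^3\le2n^{3/2}s^3 .
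\end{equation}

\begin{lemma}\label{lem:boundary}
Let $B(y)=\E[\chi(y,\bw)\|\bw\|^2]$. Then
\begin{align}
\E\big[\chi(y,\bw)(x-y)^\top\bw\big]&\le B(y)\qquad\text{for all }x,y\in\cK,\label{eq:sign}\\
\int B\,d\pi&\le\frac{n(n+\beta uD)}{r}\,s^3.\label{eq:rare}
\end{align}
\end{lemma}

\begin{proof}
Let $q:\R^n\to[0,\infty)$ and $m:\R^n\to\cK$ be continuously differentiable. For small $t\ge0$, the map $M_t(v)=(1-t)v+tm(v)$ is injective with positive Jacobian on a neighborhood of $\cK$. By convexity, it sends $\cK$ into $\cK$. Hence
\[
\int_\cK q(M_t(v))\det\nabla M_t(v)\,dv=\int_{M_t(\cK)}q(v)\,dv\le\int_\cK q(v)\,dv,
\]
with equality at $t=0$. Taking the right derivative at $t=0$ gives
\begin{equation}\label{eq:inward}
\int_\cK\Big(q(v)\big(\dv m(v)-n\big)+\nabla q(v)^\top\big(m(v)-v\big)\Big)dv\le0 .
\end{equation}
Both claims come from this inequality.

For \eqref{eq:sign}, take $q(v)=\gamma(v-y)$ and $m\equiv x$. After multiplication by $-s^2$, \eqref{eq:inward} reads
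\[
\E\Big[\big(1-\chi(y,\bw)\big)\big(ns^2+(x-y)^\top\bw-\|\bw\|^2\big)\Big]\ge0 .
\]
The second factor has mean zero, so its product with $\chi(y,\bw)$ has non-positive mean. Dropping the non-negative term $ns^2\chi(y,\bw)$ gives \eqref{eq:sign}.

For \eqref{eq:rare}, let $\psi_j(v)=1-\exp(-j\dist(v,\cK)^2)$. These functions have bounded continuous gradients, vanish on $\cK$, and increase to $\indic(v\notin\cK)$ as $j\to\infty$. Take $q=e^{-\beta\bar f}$ and
\[
m(v)=\frac{r}{ns^3}\int_0^1\E\big[\psi_j(v+t\bw)\,\|\bw\|^2\,\bw\big]dt .
\]
For any unit vector $\alpha$, the symmetry of $\bw$ and \eqref{eq:moments} give $\alpha^\top m(v)\le\frac{r}{ns^3}\E[\|\bw\|^2(\alpha^\top\bw)_+]\le r$. So $\|m(v)\|\le r$, and $m$ takes values in $\cK$. Since $\nabla\psi_j(v+tw)^\top w=\frac{d}{dt}\psi_j(v+tw)$, we have
\[
\dv m(v)=\frac{r}{ns^3}\,\E\big[\psi_j(v+\bw)\|\bw\|^2\big]\qquad\text{for }v\in\cK .
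\]
On the other hand, $\|\nabla q\|\le\beta uq$ on $\cK$, so \eqref{eq:inward} gives $\int\dv m\,d\pi\le n+\beta uD$. Letting $j\to\infty$ proves \eqref{eq:rare} by monotone convergence.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:compare}.}
We first expand the rejection probability. For $y\in\cK$, we claim that
\begin{equation}\label{eq:expand}
\begin{gathered}
\rho(y,w)=\chi(y,w)+\beta\big(\nabla\bar f(y)^\top w\big)_++R(y,w),\\
|R(y,w)|\le\beta u\|w\|\chi(y,w)+\tfrac12(\beta\ell+\beta^2u^2)\|w\|^2 .
\end{gathered}
\end{equation}
If $y+w\notin\cK$, this holds because $\rho=\chi=1$. Otherwise $\rho=1-e^{-\Delta_+}$, where $\Delta=\beta(\bar f(y+w)-\bar f(y))$, and the claim follows from
\[
0\le\Delta_+-\rho\le\tfrac12\Delta^2,\qquad
|\Delta|\le\beta u\|w\|,\qquad
|\Delta-\beta\nabla\bar f(y)^\top w|\le\tfrac12\beta\ell\|w\|^2 .
\]
The same two cases show that $\rho\le\chi+\beta u\|w\|$. The middle term of the expansion produces exactly the gradient step, since by the symmetry of $\bw$,
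\begin{equation}\label{eq:drift}
\E\big[\beta(\nabla\bar f(y)^\top\bw)_+\,\bw\big]=\tfrac\beta2\,\E[\bw\bw^\top]\,\nabla\bar f(y)=\eta\nabla\bar f(y).
\end{equation}

Now condition on $(\bx_k,\by_k)=(x,y)$, drop the index $k$ from $\bb_k,\bw_k,\bz_k$, and write $\bg=\nabla_xf(x,\bz)$. Since $\by_{k+1}\in\cK$, the projection in \eqref{eq:alg} cannot increase the distance to $\by_{k+1}$. The shared noise cancels unless the proposal is rejected, so
\begin{equation}\label{eq:square}
\|\bx_{k+1}-\by_{k+1}\|^2\le\|x-y\|^2+2(x-y)^\top(\bb\bw-\eta\bg)+\|\bb\bw-\eta\bg\|^2 .
\end{equation}
For the cross term, we use $\E[\bb\mid\bw]=\rho(y,\bw)$ with \eqref{eq:noise}, \eqref{eq:expand}, and \eqref{eq:drift}, and then apply \eqref{eq:sign}:
\begin{align*}
\E\big[(x-y)^\top(\bb\bw-\eta\bg)\big]
&=\eta(x-y)^\top\big(\nabla\bar f(y)-\nabla\bar f(x)\big)
+\E\big[\big(\chi(y,\bw)+R(y,\bw)\big)(x-y)^\top\bw\big]\\
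&\le\eta\ell\|x-y\|^2+(1+\beta uD)B(y)+\tfrac D2(\beta\ell+\beta^2u^2)\E\|\bw\|^3 .
\end{align*}
For the last term of \eqref{eq:square}, the bound $\rho\le\chi+\beta u\|w\|$ and \eqref{eq:noise} give
\[
\E\|\bb\bw-\eta\bg\|^2\le2\E\big[\bb\|\bw\|^2\big]+2\eta^2\E\|\bg\|^2
\le2B(y)+2\beta u\,\E\|\bw\|^3+2\eta^2(u^2+n\sigma^2).
\]
Insert these two bounds into \eqref{eq:square} and average over $(\bx_k,\by_k)$. Because $\by_k\sim\pi$, the mean of $B(\by_k)$ is bounded by \eqref{eq:rare}. Using \eqref{eq:moments}, $s^3=(2\eta/\beta)^{3/2}$, and $\eta^2\le\eta^{3/2}$, we obtain the lemma with
\begin{equation}\label{eq:c3}
c_3=\left(\frac2\beta\right)^{3/2}\left[(4+2\beta uD)\frac{n(n+\beta uD)}{r}
+2n^{3/2}\beta\big(2u+D\ell+D\beta u^2\big)\right]+2(u^2+n\sigma^2).
\end{equation}
\qed

\section{Conclusions and Future Work}

The convergence theorem for the projected stochastic gradient Langevin algorithm follows from a one-step contraction and a one-step comparison with a Metropolis chain. The exponent $1/4$ has a simple source in this proof. A rejection has probability $O(\eta^{1/2})$ and squared size $O(\eta)$, so a block of $O(1/\eta)$ steps accumulates a squared error of $O(\eta^{1/2})$. We do not claim that this exponent is optimal, and for polyhedra it is not \cite{zheng}. It would be interesting to know whether a different stationary chain gives a faster rate on all convex bodies by an equally short argument.

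\appendix

\section{Bounding the Constants}\label{app:constants}

\paragraph{Proof of Proposition~\ref{prop:constants}.}
By \eqref{eq:params}, $\kappa=e^{-1-D^2\ell\beta/8}$ and $a=4\kappa/(D^2\beta)$. Together with \eqref{eq:c12}, this gives the formulas for $a$ and $c_1$.

Let $C$ denote constants depending only on $\ell,D,r,u,\sigma$. From \eqref{eq:params} and \eqref{eq:c3},
\[
c_3\le Cn^2\big(\beta^{-3/2}+\beta^{1/2}\big),\qquad
\lambda\le C\big(\beta^{-1}+1\big),\qquad
\frac1{\kappa a}\le C\beta e^{D^2\ell\beta/4},\qquad
\frac1{\eta_0}\le C\big(\beta^{-1}+\beta\big).
\]
Substituting these bounds into \eqref{eq:c12}, separately for $\beta\le1$ and $\beta\ge1$, gives the bound on $c_2$. \qed

\end{document}
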